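# Stable Kernels for Nonlinear Autoregressive Models and Their Exact Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear system identification, a kernel can be chosen so that its reproducing kernel Hilbert space (RKHS) contains only stable models. For nonlinear autoregressive predictors, incremental input-to-state stability (δISS) has instead been enforced by bounding the RKHS norm. This article asks whether the kernel alone can guarantee δISS, and at what cost in prediction. We construct smooth kernels with output feedback whose entire RKHS is δISS, and we prove that they are minimax optimal. Consider stable systems of order $p$ with a regression function bounded by one, a white input with atomless law, and white noise of arbitrary variance. Among all linear spaces of locally Lipschitz δISS predictors with $m\ge p$ lags, the least worst-case excess mean-square error is exactly $p/(m+1)$. For fixed $p$, the order $1/m$ persists with a fixed noise law and without the Lipschitz assumption. Finally, for Gaussian linear systems, we determine the least excess error of stable RKHS balls of translation-invariant kernels. It can be arbitrarily large compared with the noise variance, whatever the number of lags.

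## I. Introduction

A hypothesis space containing only stable models is very convenient in identification, since every estimate is then stable, however the data and the regularization parameter are chosen. Kernels generating such spaces are called *stable*. In this article, we study stable kernels for nonlinear predictors that feed back past outputs.

For impulse responses, stable kernels are a standard tool [2], [3], and their structure is still being investigated [4]. Pillonetto [5] extended the notion to nonlinear models and bounded-input-bounded-output stability. When past outputs are among the regressors, his conditions concern the predictor and not the recursion it generates. Incremental properties have been obtained by constraining the RKHS norm, by van Waarde and Sepulchre [6] for input-output operators, and by Scandella, Bin and Parisini [1] for autoregressive predictors with $m$ lags. The latter require $m|f|_k^2<1$ for a suitably normalized kernel $k$. They observe that their sufficient conditions are not preserved when $f$ is rescaled, and argue that stability typically cannot be placed in the kernel [1, Sec. III-A, Rem. 1]. This leaves open whether δISS itself can hold on a rich linear space. Outside kernel methods, there are convex or unconstrained parametrizations of contracting models [7], [8], and networks with state-independent gates that are δISS for all weights [9]. In those families, the predictor is nonlinear in the parameters.

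This article gives three results.

1. Multiplying a standard kernel by an explicit function of the input makes the whole RKHS δISS (Theorem 1).
2. Under the assumptions in the abstract, this costs $p/(m+1)$ in worst-case prediction error, and no linear space of locally Lipschitz δISS predictors does better (Theorem 2). This is the main result.
3. For Gaussian linear data and translation-invariant kernels, the cost of the best possible norm constraint is given by a scalar extremal problem, and it need not vanish as $m$ grows (Theorem 3).

We are not aware of earlier lower bounds for either kind of model class.

Several ingredients come from other fields. Marking time by the minimum in a sliding window is the idea of winnowing [10]; see [11] for the related unavoidable patterns. Testing on periodic sequences is the classical way to bound unavoidable sets from below [12]. The link between nilpotent Jacobians and volume preservation is familiar from the Jacobian conjecture [13], and the limit in the proof of Theorem 2 is a two-scale Young measure. The growth estimate in Theorem 3 is an analogue of Dahlquist's order barrier [14].

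The results have limitations. They concern the best predictor in a class, and not estimation from finite data. The δISS gains of our models depend on the predictor and may be very large. Finally, Theorem 2 is a worst-case statement, and its extremal systems have a low signal-to-noise ratio. Proposition 2 treats a fixed noise level, with a non-sharp constant.

*Paper organization.* Section II states the problem. Section III constructs stable kernels, and Section IV establishes their optimality. Section V treats norm constraints. The longer proofs are in the Appendix.

*Notations.* We write $x_{i:j}:=(x_i,\dots,x_j)$, $|\cdot|$ for the Euclidean norm, and $|\cdot|_\infty$ for the maximum norm. The RKHS of a kernel $k$ is $\mathcal H(k)$, its norm is $|\cdot|_k$, and $h_k(a,b):=k(a,a)-2k(a,b)+k(b,b)$. We let $\mathbb T:=\mathbb R/\mathbb Z$, $\mathbb Z_n:=\mathbb Z/n\mathbb Z$ and $\gamma(s):=\exp(2\pi\mathrm i s)$. For random vectors, $\langle X,Y\rangle:=\mathbb E[X\cdot Y]$ and $\|X\|^2:=\mathbb E|X|^2$. For a power series $\Phi=\sum_j\Phi_j\zeta^j$, we let $\|\Phi\|_2^2:=\sum_j|\Phi_j|^2$.

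## II. Problem Formulation

A *predictor of order* $m\ge1$ is a real function $f$ of the regressor $z_t:=(y_{t-m:t-1},u_{t-m:t})\in\mathbb R^{2m+1}$. Following [1], we associate with it the system
$$\Sigma(f):\qquad y_t=f(z_t)+\varepsilon_t,$$
with state $x_t:=(y_{t-m:t-1},u_{t-m:t-1})$ and inputs $u$ and $\varepsilon$. The choice $\varepsilon=0$ simulates the model, while taking $\varepsilon$ equal to the prediction error reproduces the data. A tilde denotes the difference between two solutions.

**Definition 1** ([15], [1]). The predictor $f$ is *δISS* if there are a class-$\mathcal{KL}$ function $\alpha$ and class-$\mathcal K$ functions $\kappa_{\rm u},\kappa_{\rm e}$ such that any two solutions of $\Sigma(f)$ satisfy, for all $t\ge0$,
$$|\tilde x_t|\le\alpha(|\tilde x_0|,t)+\kappa_{\rm u}(|\tilde u_{0:t}|_\infty)+\kappa_{\rm e}(|\tilde\varepsilon_{0:t}|_\infty).$$

Taking $t=1$ shows that a δISS predictor is uniformly continuous. Adding a constant to it preserves δISS.

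**Definition 2.** A kernel $k$ on $\mathbb R^{2m+1}$ is *stable* if every $f\in\mathcal H(k)$ is δISS. It is *regular* if every $f\in\mathcal H(k)$ is locally Lipschitz.

Since $|f(a)-f(b)|^2\le|f|_k^2\,h_k(a,b)$, every $C^2$ kernel is regular.

Fix an atomless probability law $\mu$ on $\mathbb R$. Let $\mathcal S_p$ be the set of stationary processes $\Psi=(u_t,y_t)_{t\in\mathbb Z}$ satisfying
$$y_t=g_t+e_t,\qquad g_t:=g(y_{t-p:t-1},u_{t-p:t}),\tag{1}$$
where:

- $u$ is i.i.d. with law $\mu$;
- $e$ is i.i.d., centered, square integrable and independent of $u$;
- $g$ is a δISS predictor of order $p$, and $\mathbb Eg_t^2<\infty$;
- $y_t$ is a function of $(u_s,e_s)_{s\le t}$.

Let $\mathcal S_p^1$ be the subset on which $|g|\le1$. A bounded Lipschitz $g$ that is a contraction in its output arguments, for the maximum norm, is δISS. For each noise law it defines a process in $\mathcal S_p$, by the contraction principle applied to the bounded sequence $y-e$.

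The *excess error* of a class $\mathcal F$ of predictors of order $m\ge p$ is
$$\mathcal E(\mathcal F,\Psi):=\inf_{f\in\mathcal F}\mathbb E(y_t-f(z_t))^2-\mathbb Ee_t^2=\inf_{f\in\mathcal F}\mathbb E(f(z_t)-g_t)^2 .$$
A Gaussian kernel that ignores past outputs is stable, but it cannot predict the effect of past noise. We ask how small $\mathcal E(\mathcal H(k),\Psi)$ can be for a stable kernel chosen without knowing $\Psi$.

## III. Methodology

### A. Gated kernels

Fix $1\le p\le m$. Let $\phi(s):=\exp(-1/s^2)$ for $s>0$, and $\phi(s):=0$ otherwise. For $v=(v_0,\dots,v_m)$, define the *gate*
$$\chi(v):=1-\prod_{j=p}^m\Big(1-\prod_{i=0}^{p-1}\phi(\tanh v_i-\tanh v_j)\Big),\tag{2}$$
and write $\chi_t:=\chi(u_{t-m:t})$. The gate is smooth, Lipschitz and $[0,1]$-valued. It vanishes exactly when the minimum of the input window is attained at one of its $p$ oldest samples.

Let $w$ be a bounded kernel on $\mathbb R^{p+m+1}$ such that $h_w(a,b)\le C|a-b|^2$ for some $C$. With $z_t^-:=(y_{t-p:t-1},u_{t-m:t})$, define a kernel on pairs of regressors by
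$$k(z_t,z'_t):=\chi(u_{t-m:t})\,\chi(u'_{t-m:t})\,w(z_t^-,z_t'^{\,-}).\tag{3}$$
Its RKHS is $\{\chi f_0:f_0\in\mathcal H(w)\}$, and each such $f_0$ is bounded and Lipschitz. The following result is proved in Appendix A.

**Theorem 1.** *The kernel (3) is regular and stable. For each $f\in\mathcal H(k)$, Definition 1 holds with linear gains and an exponentially decaying $\alpha$.*

The reason is that $\tanh u_t$ cannot keep decreasing by a fixed amount. Every input therefore nearly closes the gate, repeatedly, for $p$ consecutive steps. In particular, ordinary regularized least squares with the kernel (3) returns a δISS model for every dataset and every regularization parameter.

### B. Prediction error of gated kernels

Let $k_{m,p}$ denote the kernel (3) with $w(a,b)=\exp(-|a-b|^2)$. It does not depend on $\mu$.

**Proposition 1.** *For every $\Psi\in\mathcal S_p$,*
$$\mathcal E(\mathcal H(k_{m,p}),\Psi)=\mathbb E\big[g_t^2\,\mathbf 1\{\chi_t=0\}\big],\qquad \mathbb P(\chi_t=0)=\frac p{m+1}.$$
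*In particular, the excess error tends to zero as $m\to\infty$.*

*Proof.* Let $P$ be the law of $z_t^-$, and let $a\in L^2(P)$ be orthogonal to $\chi w(\cdot,b)$ for all $b$. The finite signed measure $a\chi P$ has zero convolution with a Gaussian, so it is zero by Fourier transformation. Hence the orthogonal complement of $\mathcal H(k_{m,p})$ in $L^2(P)$ consists of the functions supported on $\{\chi=0\}$. This gives the first identity. The second holds because the position of the minimum is almost surely unique and is uniformly distributed. The last claim follows from the integrability of $g_t^2$. ∎

## IV. The Price of a Stable Kernel

Discarding the prediction from time to time may seem wasteful. Definition 2 does not require it, and stability might also come from cancellations or from gates triggered by the outputs. Theorem 2, proved in Appendix C, shows that no such device improves the worst case.

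**Theorem 2.** *For all $1\le p\le m$,*
$$\min_k\ \sup_{\Psi\in\mathcal S_p^1}\mathcal E(\mathcal H(k),\Psi)=\frac p{m+1},$$
*where the minimum is over regular stable kernels on $\mathbb R^{2m+1}$. It is attained by $k_{m,p}$.*

*The lower bound holds for every linear space of locally Lipschitz δISS predictors of order $m$. It persists if the supremum is restricted to Gaussian noise of arbitrary variance, and to smooth input-independent $g$ with Lipschitz constant below any prescribed positive number.*

The proof tests the space on signals of period $m+1$. On these, stability of all multiples of a predictor forces the map from outputs to prediction errors to preserve volume. We deduce that, in a suitable limit, the whole space is unable to resolve one of the $m+1$ output samples. That sample is needed by $p$ predictions.

The next result, proved in Appendix D, requires neither regularity nor large noise.

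**Proposition 2.** *Let $e_t$ be the sum of a uniform variable on $[-\pi,\pi]$ and an independent variable with density $\frac12\exp(-|s|)$. For $\omega\ge0$, let $\Psi_\omega\in\mathcal S_1^1$ be given by*
$$y_t=\tfrac12\sin(y_{t-1}+\omega u_t)+e_t .$$
*Every linear space $\mathcal F$ of δISS predictors of order $m$ satisfies*
$$\sup_{\omega}\mathcal E(\mathcal F,\Psi_\omega)\ge\frac1{60(m+1)}.$$

**Remark 1.** The uniform norm cannot replace the mean square in Proposition 1. If $k$ is stable and $f\in\mathcal H(k)$, then $f(y,\dots,y,u,\dots,u)$ does not depend on $y$. Otherwise, a multiple of $f$ would have two equilibria under the same constant inputs. In particular, no strictly positive definite kernel is stable.

## V. The Price of a Norm Constraint

We call $k$ *translation invariant* if $h_k(a,b)$ depends only on $a-b$. This covers the affine and stationary kernels of [1, Sec. VI] and their sums. A ball $\{f\in\mathcal H(k):|f|_k\le r\}$ is *stable* if all its elements are δISS. Thus $r$ may be any valid radius, and need not come from a particular sufficient condition.

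In this section, $\mu$ is a centered Gaussian law, $e_t$ is standard normal, and
$$\Psi:\qquad y_t=\sum_{j=1}^pa_jy_{t-j}+\sum_{j=0}^pb_ju_{t-j}+e_t,\tag{4}$$
where $A(\zeta):=1-\sum_ja_j\zeta^j$ has no zeros in $|\zeta|\le1$. Let $\mathcal Q$ be the set of real polynomials $Q$ with $Q(0)=0$ that take no value in $(-\infty,-1]\cup[1,\infty)$ on $|\zeta|<1$. Define
$$\mathcal P(A):=\inf_{Q\in\mathcal Q}\Big\|\frac{1-Q}A\Big\|_2^2-1 .$$
The following result is proved in Appendix E.

**Theorem 3.** *For the process (4), the following hold.*

**A.** *The infimum of $\mathcal E(\mathcal B,\Psi)$ over all $m\ge p$ and all stable balls $\mathcal B$ of translation-invariant kernels equals $\mathcal P(A)$.*

**B.** *$\mathcal P(A)=0$ if and only if $1-A\in\mathcal Q$.*

**C.** *If $A(\zeta)=(1-a\zeta)^p$ with $0<a<1$ and $p\ge3$, then*
$$2^{-2p-1}(1-a)^{5-2p}\le1+\mathcal P(A)\le\tfrac94(1-a)^{5-2p}.$$

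For example, a double pole at $a>\sqrt2-1$ gives $1-A(-1)<-1$, and hence a positive excess error. With four poles at $0.99$, every predictor in every such ball has a mean-square error above $1900$ times the noise variance. By Proposition 1, the excess error of $k_{m,p}$ on the same systems tends to zero, although very long windows may be needed.

## VI. Concluding Remarks

Incremental stability of an autoregressive model can be built into the kernel. For regular kernels and the class $\mathcal S_p^1$, the worst-case cost is exactly $p/(m+1)$, so additional lags reduce it. Norm constraints on translation-invariant kernels can instead have a cost that no number of lags removes.

We have not determined the best stable kernel for a single known system. Nor do we know whether the exact constant in Theorem 2 holds without regularity.

## Appendix

### A. Proof of Theorem 1

Let $f=\chi f_0$, which is Lipschitz. Take two solutions, and let $\chi_t$ be the gate along the first. Since $f_0$ is bounded and both factors are Lipschitz, there is $L\ge2$ such that
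$$|\tilde y_t|\le L\chi_tV_t+d_t,\qquad V_t:=|\tilde y_{t-p:t-1}|_\infty,\quad d_t:=L|\tilde u_{t-m:t}|_\infty+|\tilde\varepsilon_t|.\tag{5}$$
For an integer $J\ge1$, let $T:=2mJ+1$ and $\delta:=m\phi(2/J)=m\exp(-J^2/4)$. Fix $J$ so large that $\delta L^T\le\frac12$.

Let $t_0\ge0$, and start at the time $s=t_0+mJ$. Whenever some $r$ with $|r-s|\le m$ satisfies $\tanh u_r<\tanh u_s-2/J$, move to $r$. At most $J-1$ moves are possible. We therefore stop at some $s\in[t_0+m,\,t_0+2mJ-m]$ with
$$\tanh u_s\le\tanh u_r+2/J\qquad\text{for all }|r-s|\le m .$$
Put $t_1:=s+m+1\le t_0+T$. For $t_1-p\le t<t_1$, the sample $u_s$ is among the $p$ oldest of $u_{t-m:t}$. Each inner product in (2) is then at most $\phi(2/J)$, so $\chi_t\le\delta$.

Let $D:=\max_{t_0\le t<t_0+T}d_t$. Throughout this block, (5) gives
$$V_{t+1}+D\le L(V_t+D).\tag{6}$$
Using (5) and (6) at the $p$ times preceding $t_1$, we obtain $V_{t_1}\le\delta L^{t_1-t_0}(V_{t_0}+D)+D$. Applying (6) from $t_1$ onward yields
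$$V_{t_0+T}\le\delta L^T(V_{t_0}+D)+2L^TD\le\tfrac12V_{t_0}+3L^TD .$$
We iterate this over complete blocks and use (6) on the last, incomplete one. The inputs stored in $x_0$ enter only the first block. Hence, for a constant $C'$ independent of the solutions,
$$|\tilde x_t|\le C'\big(2^{-t/T}|\tilde x_0|+|\tilde u_{0:t}|_\infty+|\tilde\varepsilon_{0:t}|_\infty\big).\qquad∎$$

### B. Periodic signals

In Appendices B–D, $n:=m+1$, and vectors in $\mathbb R^n$ are identified with $n$-periodic sequences. For a predictor $f$ and $y,u\in\mathbb R^n$, let $\mathbf f(y,u):=(f(z_t))_{t\in\mathbb Z_n}$.

We use two classical results. By Perron's theorem [16], if a map is differentiable at a Lyapunov stable fixed point, its derivative there has spectral radius at most one. By Rademacher's theorem and the area formula [17], a locally Lipschitz map $\Lambda:\mathbb R^n\to\mathbb R^n$ is differentiable almost everywhere and, if injective, satisfies $\int(a\circ\Lambda)|\det \mathrm D\Lambda|=\int_{\Lambda(\mathbb R^n)}a$ for Borel $a\ge0$.

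**Lemma 1.** *Suppose that $\lambda f$ is δISS for every real $\lambda$, and fix $u\in\mathbb R^n$. Then $\Lambda(y):=y-\mathbf f(y,u)$ is injective. If $f$ is locally Lipschitz, then also $\int a\circ\Lambda\le\int a$ for every Borel function $a\ge0$ on $\mathbb R^n$.*

*Proof.* If $\Lambda(y)=\Lambda(y')$, then $y$ and $y'$ are periodic solutions of $\Sigma(f)$ with the same inputs. By δISS, they coincide.

Let $y$ be a point at which $\mathbf f(\cdot,u)$ has a derivative $D$. The outputs in $z_t$ are distinct coordinates of $y$, so $f$ is differentiable in its output arguments at every $z_t$. Let $M(\lambda)$ be the transition matrix over one period of
$$\eta_t=\lambda\sum_{j=1}^m\frac{\partial f}{\partial y_{t-j}}(z_t)\,\eta_{t-j}.\tag{7}$$
Its entries are polynomials in $\lambda$, and $M(0)=0$.

For real $\lambda$, the sequence $y$ solves $\Sigma(\lambda f)$ with the periodic input $\varepsilon=y-\lambda\mathbf f(y,u)$. It gives a stable fixed point of the period map, whose derivative is $M(\lambda)$. By Perron's theorem, the coefficients of the characteristic polynomial of $M(\lambda)$ are bounded for $\lambda\in\mathbb R$. Being polynomials in $\lambda$, they are constant. Hence $M(\lambda)$ is nilpotent for every complex $\lambda$.

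Consequently, (7) has no nonzero $n$-periodic solution. That is, $\eta=\lambda D\eta$ forces $\eta=0$ for all $\lambda\in\mathbb C$. So $D$ is nilpotent and $\det(I-D)=1$. The area formula completes the proof. ∎

### C. Proof of Theorem 2

The upper bound follows from Theorem 1 and Proposition 1. We prove the lower bound in four steps.

#### 1) An unresolved coordinate

**Lemma 2.** *Let $\Theta$ be a random point of $\mathbb T^n$, and let $\mathcal V$ be the real linear span of countably many square-integrable random vectors in $\mathbb R^n$. Suppose that $\Theta-H$ is uniform on $\mathbb T^n$ for every $H\in\mathcal V$. Then there is a random index $\iota\in\mathbb Z_n$ such that, for every nonempty $S\subseteq\mathbb Z_n$ and every integer $\ell\ne0$, the average of*
$$\sup_{H\in\mathcal V,\ \|H\|\le1}\big|\mathbb E[\mathbf 1\{\iota\in S\}\,\gamma(\ell\,\xi\cdot\Theta_S)\,H]\big|$$
*over $\xi\in\{1,\dots,K\}^S$ tends to zero as $K\to\infty$.*

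*Proof.* For $c\in\mathbb Z^n\setminus\{0\}$, let $\mathcal A_c$ be the σ-algebra generated by $\{c\cdot H:H\in\mathcal V\}$. Let $\pi_c$ be the conditional law of $\Theta$ given $\mathcal A_c$. For each integer $j\ne0$, the hypothesis gives
$$\mathbb E[\gamma(jc\cdot\Theta)\,\gamma(-jc\cdot H)]=0\qquad\text{for all }H\in\mathcal V .$$
Since $\mathcal V$ is linear, the complex measure
$$\mathbb E\big[\gamma(jc\cdot\Theta)\,\mathbf 1\{(c\cdot H^1,\dots,c\cdot H^r)\in\cdot\,\}\big]$$
has zero Fourier transform for any $H^1,\dots,H^r\in\mathcal V$. Hence $\mathbb E[\gamma(jc\cdot\Theta)\mid\mathcal A_c]=0$. Thus $c\cdot\Theta$ is conditionally uniform, and $\pi_c$ is almost surely atomless.

Let $\pi_{c,i}$ be the $i$th marginal of $\pi_c$, and let $Z_{c,i}$ be the event $\pi_{c,i}(\{\Theta_i\})=0$. The points whose coordinates are all atoms of the respective marginals form a countable set, which is $\pi_c$-null. So, for each $c$, almost surely some $Z_{c,i}$ occurs.

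Apply this to the $n^2$ vectors $(1,r,\dots,r^{n-1})$, $1\le r\le n^2$, any $n$ of which form a basis of $\mathbb R^n$. By the pigeonhole principle, almost surely there are an index $\iota$ and a basis $C$ among these vectors such that $Z_{c,\iota}$ occurs for all $c\in C$. Choose the first such pair in a fixed ordering.

Consider one of the finitely many events $B=\{\iota=i,\ C=C_0\}$ with $i\in S$, and let $c\in C_0$. The random measure $\mathbb P(B,\Theta\in\cdot\mid\mathcal A_c)$ is dominated by $\pi_c$. Since $B\subseteq Z_{c,i}$, its $i$th marginal gives no mass to the atoms of $\pi_{c,i}$. That marginal is therefore atomless, and so is the image $\nu$ of the measure under $\theta\mapsto\ell\theta_S$.

As in Wiener's lemma, the average over $\xi$ of
$$\big|\mathbb E[\mathbf 1_B\gamma(\ell\xi\cdot\Theta_S)\mid\mathcal A_c]\big|^2=\iint\gamma(\xi\cdot(a-b))\,\nu(da)\,\nu(db)$$
tends to the mass of the diagonal, which is zero. The convergence holds almost surely and boundedly, hence also in mean.

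Finally, write $H=\sum_{c\in C_0}(c\cdot H)\,c^*$ in the dual basis. Since $c\cdot H$ is $\mathcal A_c$-measurable,
$$\big|\mathbb E[\mathbf 1_B\gamma(\ell\xi\cdot\Theta_S)H]\big|\le\|H\|\sum_{c\in C_0}|c|\,|c^*|\,\big\|\mathbb E[\mathbf 1_B\gamma(\ell\xi\cdot\Theta_S)\mid\mathcal A_c]\big\| .$$
Averaging over $\xi$ and summing over $B$ proves the lemma. ∎

#### 2) Test systems

Let $\mathcal F$ be a linear space of locally Lipschitz δISS predictors of order $m$. Suppose that its excess error is less than $\beta$ on every system of the restricted class in the theorem. We must show that $\beta\ge p/n$.

Fix $\epsilon>0$. Let $\psi$ be a real trigonometric polynomial on $\mathbb T$ with $\int\psi=0$, $|\psi|\le1$ and $\int\psi^2\ge1-\epsilon$. A Fejér mean of a square wave will do. For $\xi\in\{1,2,\dots\}^p$ and an integer $N\ge1$, consider (1) with
$$g_t=\psi(\xi\cdot y_{t-p:t-1}/N),$$
and with centered Gaussian noise of standard deviation $N^2$ and density $q_N$.

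For fixed $\xi$ and all large $N$, this system belongs to the restricted class. Choose $f_{\xi,N}\in\mathcal F$ with $\mathbb E(f_{\xi,N}(z_t)-g_t)^2<\beta$. For the finitely many other $N$, put $f_{\xi,N}:=0$.

Given the whole input and the past outputs, $y_t$ has density at least $q_N(|y|+1)$. Write this minorant as $c_N\nu_N$, with $\nu_N$ a probability law. Then $c_N\to1$, and the law of $z_t$ dominates $c_N^m\,\nu_N^{\otimes m}\otimes\mu^{\otimes(m+1)}$.

Let $Y\sim\nu_N^{\otimes n}$ and $U\sim\mu^{\otimes n}$ be independent. Every regressor of these periodic sequences has law $\nu_N^{\otimes m}\otimes\mu^{\otimes(m+1)}$. Define
$$\Theta_N:=Y/N\bmod1,\qquad H_{\xi,N}:=\mathbf f_{\xi,N}(Y,U),\qquad G_\xi(\theta):=\big(\psi(\xi\cdot\theta_{t-p:t-1})\big)_{t\in\mathbb Z_n}.$$
For fixed $\xi$ and large $N$, we obtain
$$\|H_{\xi,N}-G_\xi(\Theta_N)\|^2\le n\beta c_N^{-m}.$$

#### 3) Passage to the limit

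The variables $(\Theta_N,(H_{\xi,N})_\xi)$ are tight in a countable product of Polish spaces. Along a subsequence, they converge in law to some $(\Theta,(H_\xi)_\xi)$. By lower semicontinuity,
$$\|H_\xi-G_\xi(\Theta)\|^2\le n\beta\qquad\text{for all }\xi.\tag{8}$$
We claim that Lemma 2 applies to the span of the $H_\xi$.

The total variation distance between $\nu_N$ and the noise law tends to zero. To identify the limit, we may therefore let $Y$ have the Gaussian density $\rho:=q_N^{\otimes n}$.

Take a finite combination $H=\sum\lambda_\xi H_\xi$. Let $\Lambda$ be the map of Lemma 1 for the input $U$ and the predictor $N\sum\lambda_\xi f_{\xi,N}\in\mathcal F$. Then
$$\Lambda(Y)=Y-N\sum\lambda_\xi H_{\xi,N},$$
so $\Lambda(Y)/N\bmod1$ converges in law to $\Theta-H$.

The vector $Y/N^2$ is standard normal, and $(Y-\Lambda(Y))/N^2\to0$ in probability. Hence $R_N:=\rho(\Lambda(Y))/\rho(Y)$ tends to one in probability. Lemma 1, applied conditionally on $U$, gives $\mathbb ER_N\le1$. Therefore
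$$\mathbb E|R_N-1|\le2\,\mathbb E(1-R_N)_+\to0 .$$
For continuous $a\ge0$ on $\mathbb T^n$, Lemma 1 also gives
$$\mathbb E[R_N\,a(\Lambda(Y)/N)]\le\int\rho(x)\,a(x/N)\,dx\longrightarrow\int_{\mathbb T^n}a .$$
Thus $\mathbb Ea(\Theta-H)\le\int a$ for all such $a$. Both laws have mass one, so $\Theta-H$ is uniform, as claimed. In particular, $\Theta$ is uniform.

#### 4) Conclusion

Let $\iota$ be given by Lemma 2, and put $S_t:=\{t-p,\dots,t-1\}\subset\mathbb Z_n$. Define the random vector
$$W_\xi:=\big(\mathbf 1\{\iota\in S_t\}\,\psi(\xi\cdot\Theta_{t-p:t-1})\big)_{t\in\mathbb Z_n}.$$
Exactly $p$ of the sets $S_t$ contain $\iota$. Moreover, each variable $1-\psi(\xi\cdot\Theta_{t-p:t-1})^2$ is nonnegative and has mean at most $\epsilon$. Hence $p-n\epsilon\le\|W_\xi\|^2\le p$. By (8) and the Cauchy–Schwarz inequality,
$$p-n\epsilon\le\|W_\xi\|^2=\langle W_\xi,G_\xi(\Theta)\rangle\le\sqrt{pn\beta}+|\langle W_\xi,H_\xi\rangle| .$$
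The norms $\|H_\xi\|$ are uniformly bounded, and $\psi$ is a finite combination of the functions $\gamma(\ell\,\cdot)$ with $\ell\ne0$. By Lemma 2, the average of the last term over $\xi\in\{1,\dots,K\}^p$ tends to zero. So $p-n\epsilon\le\sqrt{pn\beta}$. Since $\epsilon$ is arbitrary, $\beta\ge p/n$. ∎

### D. Proof of Proposition 2

The noise density $q$ satisfies
$$\sum_{j\in\mathbb Z}q(s+2\pi j)=\frac1{2\pi},\qquad q(s+r)\le\exp(|r|)\,q(s).\tag{9}$$
By the first property, the phases $\theta_t:=y_t\bmod2\pi$ of $\Psi_\omega$ are i.i.d., uniform and independent of $u$. Given all phases and inputs, the outputs are independent. The output $y_t$ takes each value $s\equiv\theta_t$ with probability $2\pi q(s-G_t)$, where $G_t:=\frac12\sin(\theta_{t-1}+\omega u_t)$.

Now take $n$-periodic $\theta$ and $u$, with independent entries having these laws. Draw $y\in\mathbb R^n$ by the same rule. Draw $y'$, conditionally independently, from the phases $\theta+\pi$, which changes $G$ into $-G$. One regressor involves only $n$ consecutive phases and inputs. So both $(z_t,G_t)$ and $(z'_t,-G_t)$ have the law of $(z_t,g_t)$ under $\Psi_\omega$.

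Since $y\ne y'$, Lemma 1 shows that the subspace $\{\mathbf f(y,u)-\mathbf f(y',u):f\in\mathcal F\}$ does not contain $y-y'$. Let $\Pi\ne0$ be the projector onto its orthogonal complement. It is a Borel function of $(y,y',u)$, because $\mathcal F$ consists of continuous functions and is separable for locally uniform convergence. For every $f\in\mathcal F$,
$$\begin{aligned}2n\,\mathbb E(f(z_t)-g_t)^2&=\|\mathbf f(y,u)-G\|^2+\|\mathbf f(y',u)+G\|^2\\&\ge\tfrac12\|\mathbf f(y,u)-\mathbf f(y',u)-2G\|^2\ \ge\ 2\|\Pi G\|^2 .\end{aligned}$$
Thus $n\,\mathcal E(\mathcal F,\Psi_\omega)\ge\|\Pi G\|^2$.

Given $u$, the expectation of $|\Pi G|^2$ is a bounded, continuous, periodic function of the angles $\omega u_t$. Continuity follows from (9) by dominated convergence. Since $\mu$ is atomless, the entries of $u$ are almost surely linearly independent over $\mathbb Q$. By Weyl's equidistribution theorem, the average of $\|\Pi G\|^2$ over $\omega\in[0,\Omega]$ converges, as $\Omega\to\infty$, to its value when these angles are replaced by independent uniform ones.

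In the latter model, the angles are conditionally independent given $(y,y',u)$, with densities proportional to $q(y_t-G_t)\,q(y'_t+G_t)$. By (9), each density is at least $\exp(-2)$ times the uniform one. The conditional covariance of $G$ is therefore diagonal, with entries at least $\exp(-2)/8>1/60$. Since $\operatorname{tr}\Pi\ge1$, the limiting average exceeds $1/60$. ∎

### E. Proof of Theorem 3

#### 1) Proof of A

Let $\mathcal B$ be a stable ball of radius $r$, and let $f\in\mathcal B$. Being uniformly continuous, $f$ grows at most linearly. The regressor $Z:=z_t$ is centered Gaussian, with nonsingular covariance $\Gamma$. Hence $\bar f(z):=\mathbb Ef(z+Z)$ is smooth.

If $\sum c_i=0$, then $|\sum c_ik(\cdot,z^i)|_k^2=-\frac12\sum c_ic_jh_k(z^i,z^j)$. This is unchanged by a common translation of the points $z^i$, so
$$\Big|\sum c_i\bar f(z^i)\Big|\le\mathbb E\Big|\sum c_if(z^i+Z)\Big|\le r\,\Big|\sum c_ik(\cdot,z^i)\Big|_k .$$
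By the Riesz representation theorem, $\bar f$ differs by a constant from an element of $\mathcal B$. Therefore $\lambda(\bar f-\bar f(0))$ is δISS for $|\lambda|\le1$, with an equilibrium at the origin under zero inputs.

Let $l(z):=\nabla\bar f(0)\cdot z$, and let $Q(\zeta):=\sum_{j=1}^ml_j\zeta^j$, where $l_j$ is the coefficient of $y_{t-j}$ in $l$. By Perron's theorem, $1-\lambda Q$ has no zero in $|\zeta|<1$ for $\lambda\in[-1,1]$. That is, $Q\in\mathcal Q$.

Differentiating the Gaussian density gives $\nabla\bar f(0)=\Gamma^{-1}\mathbb E[Zf(Z)]$. So $f(Z)-l(Z)$ is orthogonal to all linear functions of $Z$. It is also orthogonal to $y_t$, because $\mathbb E[y_t\mid Z]$ is linear. Hence
$$\mathbb E(y_t-f(Z))^2\ge\mathbb E(y_t-l(Z))^2\ge\|(1-Q)/A\|_2^2,$$
where the last step keeps only the part of the error generated by $e$.

Conversely, let $Q\in\mathcal Q$ and $0<\tau<1$. Take a linear predictor $l$ with output polynomial $Q(\tau\,\cdot)$. For $\lambda\in[-1,1]$, the polynomial $1-\lambda Q(\tau\,\cdot)$ has no zero in $|\zeta|\le1$. So the unit ball $\{\lambda l:|\lambda|\le1\}$ of the translation-invariant kernel $l(a)l(b)$ is stable. Choose the input coefficients of $l$ as the first $m+1$ Taylor coefficients of $(1-Q(\tau\zeta))\sum_jb_j\zeta^j/A(\zeta)$. The part of the error generated by $u$ then vanishes as $m\to\infty$. Letting $\tau\to1$ completes the proof.

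#### 2) Proof of B

We have $\|(1-Q)/A\|_2^2-1=\|(1-Q)/A-1\|_2^2$, which proves sufficiency. If $\mathcal P(A)=0$, a minimizing sequence converges to $1-A$ locally uniformly in $|\zeta|<1$. By Hurwitz's theorem, $1-\lambda(1-A)$ has no zeros there for $\lambda\in[-1,1]$. So $1-A\in\mathcal Q$.

#### 3) Proof of C

The function $\varphi(\zeta):=2\zeta/(1+\zeta^2)$ maps the open unit disk conformally onto the complement of $(-\infty,-1]\cup[1,\infty)$. It maps $(-1,1)$ increasingly onto itself. For $Q\in\mathcal Q$, the Schwarz lemma applied to $\varphi^{-1}\circ Q$ gives
$$1-Q(a)\ge1-\varphi(a)\ge(1-a)^2/2 .$$
The Cauchy–Schwarz inequality gives $\|\Phi\|_2^2\ge(1-a^2)|\Phi(a)|^2$. Since $A(a)=(1-a^2)^p$, it follows that
$$\|(1-Q)/A\|_2^2\ge\tfrac14(1-a)^4(1-a^2)^{1-2p}\ge2^{-2p-1}(1-a)^{5-2p}.$$

For the upper bound, let $Q_0(\zeta):=(3\zeta-\zeta^3)/2$. Its imaginary part at $x+\mathrm iy$ is $y(3-3x^2+y^2)/2$. In the open disk, $Q_0$ is therefore real only on $(-1,1)$, where $|Q_0|<1$. Hence $Q:=Q_0(a\,\cdot)$ belongs to $\mathcal Q$, and
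$$\frac{1-Q}A=\frac{2+a\zeta}{2(1-a\zeta)^{p-2}}.$$
On the unit circle, the modulus of this function is at most $\frac32(1-a)^{3-p}|1-a\zeta|^{-1}$. Since $\|(1-a\zeta)^{-1}\|_2^2\le(1-a)^{-1}$, the upper bound follows. ∎

## References

[1] M. Scandella, M. Bin, and T. Parisini, "Kernel-based learning of stable nonlinear systems," arXiv:2409.10212, 2024.

[2] G. Pillonetto and G. De Nicolao, "A new kernel-based approach for linear system identification," *Automatica*, vol. 46, 2010.

[3] F. Dinuzzo, "Kernels for linear time invariant system identification," *SIAM J. Control Optim.*, vol. 53, 2015.

[4] X. Fang, J. Zhang, and T. Chen, "Characterization of stable RKHSs with Sobolev spaces: From change of variables to modulation of amplitude," arXiv:2611.38602, 2026.

[5] G. Pillonetto, "The interplay between system identification and machine learning," arXiv:1612.09158, 2016.

[6] H. J. van Waarde and R. Sepulchre, "Kernel-based models for system analysis," arXiv:2110.11735, 2021.

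[7] M. M. Tobenkin, I. R. Manchester, and A. Megretski, "Convex parameterizations and fidelity bounds for nonlinear identification and reduced-order modelling," arXiv:1701.06652, 2017.

[8] M. Revay, R. Wang, and I. R. Manchester, "Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness," arXiv:2104.05942, 2021.

[9] S. De Carli, D. Previtali, M. Mazzoleni, and F. Previdi, "Chaos-free networks are stable recurrent neural networks," arXiv:2603.14106, 2026.

[10] S. Schleimer, D. S. Wilkerson, and A. Aiken, "Winnowing: Local algorithms for document fingerprinting," in *Proc. ACM SIGMOD*, 2003.

[11] R. Li, "Vincular pattern avoidance on cyclic permutations," arXiv:2107.12353, 2021.

[12] J. Mykkeltveit, "A proof of Golomb's conjecture for the de Bruijn graph," *J. Combin. Theory Ser. B*, vol. 13, 1972.

[13] H. Bass, E. H. Connell, and D. Wright, "The Jacobian conjecture: Reduction of degree and formal expansion of the inverse," *Bull. Amer. Math. Soc.*, vol. 7, 1982.

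[14] G. Dahlquist, "A special stability problem for linear multistep methods," *BIT*, vol. 3, 1963.

[15] D. Angeli, "A Lyapunov approach to incremental stability properties," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[16] O. Perron, "Über Stabilität und asymptotisches Verhalten der Lösungen eines Systems endlicher Differenzengleichungen," *J. Reine Angew. Math.*, vol. 161, 1929.

[17] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992, Ch. 3.
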